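# On the Undecidability of Approximate Differential Privacy for Two-Variable Automata with Non-Adaptive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiP automata model privacy mechanisms that add Laplace noise to an unbounded sequence of query answers and compare the results with stored values. When outputs determine transitions, pure differential privacy is known to be decidable, in linear time for one storage variable and in polynomial space for several. We ask what happens if an additive error $\delta$ is allowed while the input sequence remains fixed in advance. We show that the problem becomes undecidable with two variables. Given a set of Wang tiles, we build an automaton with the following behavior. If the tiles do not tile the plane, it is $(O(\epsilon\ln(2/\delta)),\delta)$-differentially private for all $\epsilon\le1$ and $\delta\in(0,1)$. If they do, it is not $(\epsilon',\delta)$-differentially private for any finite $\epsilon'$ and $\delta<1$. For one-variable automata that compare every input with one fixed threshold, using the same noise distribution for all inputs, we characterize privacy by forbidden subcubes and show that the problem is PSPACE-complete. For general one-variable automata we show that privacy can depend on the noise scales, and we leave decidability open.

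## I. Introduction

Differential privacy [1], [2] limits what an analyst can learn about one person from noisy answers to database queries. A mechanism is $(\epsilon,\delta)$-differentially private if changing one person's data raises the probability of any set of outputs by at most a factor $e^\epsilon$ and an additive term $\delta$. The guarantee is called *pure* when $\delta=0$ and *approximate* otherwise.

Published privacy proofs have often been wrong [3], and automatic verification is undecidable for general programs [4]. Chadha, Sistla and Viswanathan [5] found a tractable class that contains the Sparse Vector Technique. Their *DiP automata* (DiPA) read any number of real inputs, perturb them, and compare them with a stored value. Whether such an automaton is purely private, with a cost proportional to its budget $\epsilon$, can be read off its graph in linear time. With Bhusal, they showed that the problem is PSPACE-complete for several storage variables [6]. Both results concern *output-distinct* automata, whose outputs determine the transitions taken.

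Approximate privacy is listed as future work in [5]. Allowing $\delta>0$ raises a question about these automata that seems not to have been asked. The definition in [5] fixes the whole input sequence in advance. This is harmless for pure privacy, where privacy for fixed sequences implies privacy against an analyst who chooses queries adaptively. The implication fails for $\delta>0$ [7]. *Can one still decide privacy when the analyst must steer the automaton without seeing its random choices?*

**Contributions.** We show that one cannot, already for output-distinct automata with two variables (Theorem 7). Every guard in our automata is a single comparison, and every input receives the same noise distribution. The theorem comes with a wide gap. Each automaton we construct either has privacy cost $O(\epsilon\ln(2/\delta))$ for $\epsilon\le 1$, whatever the input length, or has adjacent inputs that can be told apart with probability arbitrarily close to one. The constant in the first case has no computable bound (Corollary 8).

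The linear-time picture also changes for one variable. Consider automata that draw one threshold and compare every input with it, using one noise distribution for all inputs. Such an automaton is approximately private exactly when the result sequences on which it keeps running contain no subcubes of large dimension. This condition is PSPACE-complete (Theorem 3). If the noise may vary between states, then changing one scaling parameter can destroy approximate privacy (Proposition 4). So no condition on the graph alone characterizes it. We do not settle decidability for all one-variable automata.

The idea behind both theorems is that the analyst learns only from comparisons whose results are uncertain. After $K$ such comparisons there are $2^K$ possible executions, and one input sequence must keep them all running. With two variables, these executions can be made to check the columns of a tiling.

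**Organization.** Section II gives background, and Section III defines the model and the problem. Section IV presents the results, with the longer proofs deferred to the Appendix. Section V discusses related work and Section VI concludes.

## II. Preliminaries

*Words and cubes.* A *pattern* is a word over $\{0,1,\star\}$. Its *dimension* is its number of stars, and a *resolution* replaces each star by a bit. A pattern is a *cube* of $W\subseteq\{0,1\}^*$ if all its resolutions lie in $W$.

*Laplace distribution.* $\mathsf{Lap}(k,\mu)$ has density $\frac k2e^{-k|z-\mu|}$. We use Prékopa's theorem [8]: if $F(a,z)$ is jointly log-concave, then $a\mapsto\int F(a,z)\,dz$ is log-concave.

*Tilings.* A tile set $T$ is a finite set of unit squares with labeled edges. A tiling places unrotated copies of them so that touching edges have equal labels. It is undecidable whether $T$ tiles the plane [9]. By König's lemma, $T$ tiles the plane if and only if it tiles every finite square.

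*Differential privacy.* Sequences $a,b\in\mathbb R^n$ are *adjacent* if $\|a-b\|_\infty\le1$.

**Definition 1.** A mechanism $M$ is *$(\epsilon',\delta)$-differentially private* if, for every $n$, all adjacent $a,b\in\mathbb R^n$ and every set $S$ of outputs,
$$\Pr[M(a)\in S]\le e^{\epsilon'}\Pr[M(b)\in S]+\delta .$$

This is the general definition of [5] with $\delta$ added. In particular, $a$ and $b$ do not depend on the outputs.

## III. DiP Automata

### A. Syntax

We need only a fragment of the models of [5], [6].

**Definition 2.** A *DiPA* has finitely many states and finitely many real storage variables. Each state has rational parameters $(d,\mu)$ with $d>0$. A step from that state draws a sample from $\mathsf{Lap}(d\epsilon,\mu)$, where $\epsilon>0$ is the budget. Every state except the initial one is an *input state*, which reads the next input and adds it to the sample. A state is of one of three kinds:

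- it is *terminal* and has no transitions;
- it has one transition, with guard $\mathsf{true}$;
- it names a variable $r$ and has two transitions, with guards $\mathsf{sample}<r$ and $\mathsf{sample}\ge r$.

A transition may store the sample in some of the variables. It outputs $1$ if its guard is $\mathsf{sample}\ge r$, and $0$ otherwise. The initial state has no incoming transitions. Its only transition has guard $\mathsf{true}$ and stores the sample in every variable.

A DiPA is *uniform* if all its input states have the same parameters.

With one variable these are automata of [5]. With several, they are output-distinct automata of [6]. To *halt* means to enter a terminal state.

### B. Paths and probabilities

An execution ends when it halts or exhausts the input. Its *path* is its sequence of transitions. Paths and output sequences determine each other.

An increasing affine map applied to all samples does not change the path. For a uniform DiPA whose input states have scaling parameter $d$, we may therefore use the following *normal form*.

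- The initial sample $z_0$ has a fixed Laplace distribution with mean $0$.
- The other samples are $z_t=a_t+\eta_t$, where the $\eta_t\sim\mathsf{Lap}(1,0)$ are independent of each other and of $z_0$.
- Adjacency means $\|a-b\|_\infty\le\kappa$, where $\kappa=d\epsilon$.

The path is a deterministic function of $z=(z_0,\dots,z_n)$. We write $P_a$ for probability on the normalized input $a$.

**Definition 3.** A DiPA is *approximately private* if for every $\epsilon_0>0$ there is a constant $D$ with the following property. For all budgets $\epsilon\le\epsilon_0$ and all $\delta\in(0,1)$, the automaton is $(D\epsilon\ln(2/\delta),\delta)$-differentially private.

A DiPA is *exposed* if, for every budget and every $\gamma>0$, some set of outputs has probability at least $1-\gamma$ on one input and at most $\gamma$ on an adjacent input.

An exposed automaton is not $(\epsilon',\delta)$-differentially private for any finite $\epsilon'$ and $\delta<1$.

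**Approximate Differential Privacy Problem:** Given a DiPA, determine whether it is approximately private.

## IV. Deciding Approximate Differential Privacy

We first identify the quantity that controls privacy.

**Definition 4.** Consider a uniform DiPA in normal form. If step $t$ compares $z_t$ with a stored value $v$, its *uncertainty* is
$$u_t=\tfrac12e^{-|a_t-v|}.$$
If there is no comparison at step $t$, then $u_t=0$. The automaton has *bounded uncertainty* if there is a constant $U$ such that, for every input and every $t\ge0$, almost surely
$$\mathbb E\Big[\sum_{s>t}u_s\ \Big|\ z_0,\dots,z_t\Big]\le U .$$

Thus $u_t$ is the probability of the less likely result, given all earlier samples.

**Lemma 1.** *A uniform DiPA with bounded uncertainty is approximately private.*

The next lemma bounds uncertainty by a combinatorial condition. Both lemmas are proved in Appendix A.

**Lemma 2.** *Let $W\subseteq\{0,1\}^*$ be prefix-closed and have no cube of dimension $K\ge1$. Let $c_1,\dots,c_n$ be independent random bits, and put $p_j=\min(\Pr[c_j=0],\Pr[c_j=1])$. Then*
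$$\sum_{j=1}^n p_j\,\Pr[c_1\cdots c_{j-1}\in W]\le K8^K .$$

### A. One variable

**Definition 5.** A *sparse vector automaton* $\mathcal A$ is a uniform one-variable DiPA in which only the initial transition stores a value and every non-terminal input state makes a comparison. $W(\mathcal A)$ is the set of words of comparison results after which $\mathcal A$ has not halted.

These automata are the Sparse Vector Technique with an arbitrary finite-state stopping rule.

**Theorem 3.** *A sparse vector automaton $\mathcal A$ is approximately private if the cubes of $W(\mathcal A)$ have bounded dimension, and is exposed otherwise. Deciding which case holds is PSPACE-complete.*

**Example 1.** The automaton $\mathcal A_{\mathsf{SVT*}}$ of [5] is shown there to violate pure privacy. It has $W=0^*1^*$. This set has no cube of dimension $2$, since the two stars could be resolved as $1$ followed by $0$. The automaton is therefore approximately private.

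**Example 2.** Let $W$ consist of the prefixes of words in $\{00,11\}^*$, so that the automaton halts when the two results in a pair differ. A cube can have a star only in its last position, so the automaton is approximately private. An adaptive analyst, however, can ask a query near the threshold, observe the result, and then ask an extreme query that repeats it. This analyst obtains as many informative results as desired. Fixing the inputs in advance therefore matters even for very small automata.

The criterion of [5] for pure privacy ignores the parameters of the states. No such criterion exists here.

**Proposition 4.** *There are two one-variable DiPA that differ only in the scaling parameter of one state, such that one is approximately private and the other is exposed.*

Theorem 3 and Proposition 4 are proved in Appendix B.

### B. Two variables

We pass through a model without noise.

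**Definition 6.** A *coin machine* $\mathcal B$ is a deterministic machine with finitely many states, a finite set of *commands*, and two real variables $x,y$. It reads two kinds of instructions, each carrying a real *datum* $v$.

- On $(\lambda,v)$, with $\lambda$ a command, it compares $v$ with one variable, chosen by its state and $\lambda$. Depending on these and on the result, it rejects or changes state, and it may store $v$ in a variable.
- On a *coin* $(c,v)$, with $c\in\{0,1\}$, it rejects or changes state depending on its state and $c$, and it sets $x:=v$.

A *script* consists of a start value for both variables and a finite sequence of instructions, in which coins may also have the value $\star$. The start value and the data must be pairwise distinct. Dimension and resolutions are defined as for patterns. A script is *safe* if none of its resolutions is rejected.

A DiPA can simulate a coin machine. It reads commands and data through pairs of comparisons, as in Example 2, so that any uncertainty about them carries a proportional risk of halting. Only the coins can be uncertain at no such risk.

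**Lemma 5.** *From a coin machine $\mathcal B$ one can compute a uniform two-variable DiPA $\mathcal A_{\mathcal B}$ with the following properties.*

1. *Suppose $\mathcal B$ has a safe script of dimension $K$. For every budget $\epsilon$ and every $\gamma>e^{-c_\epsilon K}$, some set of outputs has probability at least $1-\gamma$ on one input and at most $\gamma$ on an adjacent input. Here $c_\epsilon>0$ depends only on $\epsilon$.*
2. *If the safe scripts of $\mathcal B$ have bounded dimension, then $\mathcal A_{\mathcal B}$ is approximately private.*

**Lemma 6.** *From a tile set $T$ one can compute a coin machine $\mathcal B_T$ such that, for every $K\ge1$:*

1. *if $\mathcal B_T$ has a safe script of dimension $K+1$, then $T$ tiles the square of side $2^K$;*
2. *if $T$ tiles the square of side $2^K$, then $\mathcal B_T$ has a safe script of dimension $K$.*

These lemmas are proved in Appendices C and D. In Lemma 6 the script announces a tiling row by row, and each resolution checks one column. The difficulty is that resolutions cannot communicate. The script may insert columns that no resolution checks, and so separate those that are checked. We prevent this by making the script run a binary counter whose digits are the resolutions. At some moment of the count, they must occupy consecutive columns.

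**Theorem 7.** *From a tile set $T$ one can compute a uniform two-variable DiPA that is approximately private if $T$ does not tile the plane, and is exposed if it does. Hence the Approximate Differential Privacy Problem is undecidable for uniform two-variable DiPA.*

*Proof.* Take $\mathcal A_{\mathcal B_T}$. By Lemma 6, $\mathcal B_T$ has safe scripts of unbounded dimension exactly when $T$ tiles the plane. Now apply Lemma 5. ∎

*Remark.* The same reduction applies to any property that holds for approximately private automata and fails for exposed ones. For example, fix a budget and any $\delta\in(0,1)$. It is undecidable whether a two-variable DiPA is $(\epsilon',\delta)$-differentially private for some finite $\epsilon'$.

**Corollary 8.** *No algorithm, given an approximately private uniform two-variable DiPA, always returns a valid constant $D$ for $\epsilon_0=1$.*

*Proof.* Suppose that $D$ is valid for $\mathcal A_{\mathcal B_T}$ and that $T$ tiles the square of side $2^K$. Lemmas 5(1) and 6(2), with $\epsilon=1$ and $\delta=\frac12$, give $(1+4^D)e^{-c_1K}\ge\frac12$. So from $D$ we can compute a square that $T$ does not tile.

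The algorithms in question are total: they halt on every DiPA, with arbitrary output on those that are not approximately private. Given one, run it on $\mathcal A_{\mathcal B_T}$ and test the resulting square. Then $T$ tiles this square if and only if it tiles the plane, contradicting [9]. ∎

In particular, the best $D$ is not bounded by any computable function of the size of the automaton. We claim nothing about procedures that may diverge on non-private automata.

## V. Related Work

*Decision procedures.* The closest works are [5], [6], which decide pure privacy for the automata studied here. Farzan et al. [11] give decision procedures based on probabilistic couplings. Approximate privacy has been treated for programs with finite inputs and outputs [4] and for loop-free programs [12], [13]. These results do not cover inputs of unbounded length.

*Undecidability.* The lower bound of [4] concerns a general programming language. That of Chistikov et al. [14] concerns probability ratios in labeled Markov chains, whose outputs need not determine their paths. In both models pure privacy is already undecidable. Theorem 7 holds in a model where pure privacy is decidable.

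*Privacy analysis.* Charging only for comparisons near a threshold goes back to Hardt and Rothblum [15]. Cohen and Lyu [16] develop this into a general technique. Their boundary wrapper also makes uncertainty cause a chargeable event. Lemma 1 follows this line, but allows unboundedly many hidden stored values that may be compared with one another. Its proof uses a randomness alignment in the style of Zhang and Kifer [17], except that the alignment is not injective.

*Adaptivity.* Denisov et al. [7] give a mechanism that is approximately private only for non-adaptive inputs. Separations in achievable accuracy appear in [18], [19]. Example 2 is a finite-state instance of the phenomenon in [7].

*Populations and registers.* Steering many copies of an automaton with common actions is the subject of population control [20]. Forced binary counters occur there and in the synchronization of register automata [21]. Guillou et al. [22] prove undecidability by linking agents that have two registers. Their agents exchange messages, whereas resolutions of a script cannot.

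## VI. Conclusion

Adding $\delta$ to the non-adaptive definition of privacy makes verification PSPACE-hard for DiP automata with one variable and undecidable with two. Decidability remains open for general one-variable automata, and Proposition 4 shows that a procedure for them would have to inspect the scaling parameters. We have also not addressed the problem in which both $\epsilon'$ and $\delta$ are given as numbers.

## Appendix A. Auxiliary Lemmas

### Bounded uncertainty implies privacy

*Proof of Lemma 1.* Fix $\epsilon_0$, put $R=d\epsilon_0$, and assume $U\ge1$. Call an executed comparison *$r$-close* if the two values compared differ by at most $r$. Let $N_r(z)$ count these comparisons.

**Step 1: few comparisons are close.** Suppose step $t$ compares $z_t$ with $v$. On $[v-r,v+r]$ the density of $z_t$ is at most $e^ru_t$. So, given the past, the comparison is $r$-close with probability at most $2re^ru_t$.

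Given the past at any stopping time, the expected number of later $4R$-close comparisons is therefore at most $8Re^{4R}U$. Put $m_0=\lceil16Re^{4R}U\rceil$. By Markov's inequality, $m_0$ more of them occur with probability at most $\frac12$. Restarting after every $m_0$ of them gives
$$P_a[N_{4R}\ge jm_0]\le2^{-j}.\tag{1}$$

**Step 2: only close comparisons cost privacy.** Let $b=a+\theta$ with $\|\theta\|_\infty\le R$, and put $\theta_0=0$. We claim that for every set $S$ of paths and every $m\in\mathbb N$,
$$P_a[S,\ N_{4R}\le m]\le(1+e^R)^{2m}P_b[S].\tag{2}$$

Let $J(z)$ be the set of indices of the samples involved in a $2R$-close comparison. Define $\Phi(z)_t=z_t$ for $t\in J(z)$, and $\Phi(z)_t=z_t+\theta_t$ otherwise.

In a $2R$-close comparison neither value moves. In any other comparison the values differ by more than $2R$ and each moves by at most $R$. By induction on time, $z$ and $\Phi(z)$ have the same path. It follows that
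$$J(z)\subseteq J(\Phi(z)),\qquad |J(\Phi(z))|\le2N_{2R}(\Phi(z))\le2N_{4R}(z).$$
The densities of the sample vector satisfy $f_a(z)\le e^{R|J(z)|}f_b(\Phi(z))$.

On each set $\{z:J(z)=I\}$, the map $\Phi$ is a translation. Changing variables on each of these sets gives
$$P_a[S,\ N_{4R}\le m]\le\sum_Ie^{R|I|}\,P_b[S,\ I\subseteq J,\ |J|\le2m].$$
Since $\sum_{I\subseteq J}e^{R|I|}=(1+e^R)^{|J|}$, this proves (2).

A path $\rho$ with positive probability on one input has positive probability on all inputs of that length. For such a path let $L_b(\rho)=\ln(P_a[\rho]/P_b[\rho])$. Then $P_b[L_b>\lambda]\le e^{-\lambda}$. Choose
$$m=m_0\lceil\log_2(2/\delta)\rceil,\qquad\lambda=2m\ln(1+e^R)+\ln(2/\delta).$$
Apply (1), and apply (2) to $S=\{L_b>\lambda\}$. For a constant $C$ depending only on $R$ and $U$, we obtain
$$P_a[L_b>C\ln(2/\delta)]\le\delta\quad\text{whenever }\|a-b\|_\infty\le R.\tag{3}$$

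**Step 3: the cost is linear in the budget.** The sample vectors producing a given path form an intersection of half-spaces, and $f_a(z)$ is jointly log-concave. By Prékopa's theorem, $a\mapsto P_a[\rho]$ is log-concave.

Let $\|a-b\|_\infty\le\kappa\le R$, and put $b'=a+(R/\kappa)(b-a)$. Log-concavity gives $L_b\le(\kappa/R)L_{b'}$. By (3) for $b'$, the loss $L_b$ exceeds $\epsilon'=(\epsilon/\epsilon_0)C\ln(2/\delta)$ with $P_a$-probability at most $\delta$. Hence $P_a[S]\le e^{\epsilon'}P_b[S]+\delta$ for every $S$. ∎

### Absence of cubes bounds uncertainty

*Proof of Lemma 2.* Give position $j$ weight $p_j\le\frac12$. Going from left to right, close a *group* of positions as soon as its weight reaches $\frac12$. Each group then has weight in $[\frac12,1]$. Collect the groups into *epochs* of $K$ consecutive groups. The leftover positions form a final, incomplete epoch. Every epoch has weight at most $K$.

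Fix a complete epoch and all the bits before it. Call a set $F$ of its positions *fatal* if both of the following hold:

- $F$ meets each group at most once;
- choosing the less likely bit exactly on $F$, with ties broken in a fixed way, yields a word outside $W$ at the end of the epoch.

Since $W$ has no cube of dimension $K$, every choice $t_1,\dots,t_K$ of one position from each group contains a fatal set. Using both bounds on the group weights,
$$2^{-K}\le\sum_{t_1,\dots,t_K}\prod_ip_{t_i}\le\sum_{F\text{ fatal}}\ \prod_{t\in F}p_t .$$

Now $1-p\ge4^{-p}$ for $p\in[0,\frac12]$. So the less likely bits of the epoch occur exactly on $F$ with probability at least $4^{-K}\prod_{t\in F}p_t$. The word is therefore outside $W$ at the end of the epoch with probability at least $8^{-K}$.

As $W$ is prefix-closed, the $i$th epoch contributes at most $K(1-8^{-K})^{i-1}$ to the sum in the lemma. These terms add up to at most $K8^K$. ∎

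## Appendix B. Automata with One Variable

*Proof of Theorem 3.*

**Large cubes imply no privacy.** Take a cube of dimension $2K$. Let both $a$ and $b$ be $-H$ at its zeros and $H$ at its ones. At the $i$th star, let $a$ be $(-1)^i\kappa/2$ and let $b$ be the opposite value. As $H\to\infty$, the results form a resolution of the cube with probability tending to one.

Given $z_0$, the results at the stars are independent. Under $a$, a $1$ is strictly more likely at even stars than at odd stars. Under $b$ the reverse holds. Consider the event that even stars give more ones than odd stars. By the law of large numbers and dominated convergence over $z_0$, its probability tends to $1$ under $a$ and to $0$ under $b$ as $K\to\infty$. Choosing first $K$ and then $H$ shows that $\mathcal A$ is exposed.

**Small cubes imply privacy.** Suppose $W(\mathcal A)$ has no cube of dimension $K$. Condition on $z_0,\dots,z_t$, and let $h$ be the word of results so far. The bits $[z_s\ge z_0]$ for $s>t$ are independent. Whenever step $s$ is executed, $u_s$ is the probability of the less likely value of its bit. Lemma 2, applied to $\{w:hw\in W(\mathcal A)\}$, gives bounded uncertainty with $U=K8^K$. Lemma 1 gives approximate privacy.

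**Membership in PSPACE.** For a set $X$ of non-terminal states, let $X\cdot c$ be its set of successors on result $c$, and let $X\cdot\star=X\cdot0\cup X\cdot1$. Start from the set containing only the successor of the initial state. A pattern is a cube exactly when none of the sets it visits contains a terminal state.

So cubes have unbounded dimension exactly when the graph of sets without terminal states has a reachable cycle containing a $\star$-edge. Such a cycle can be guessed in polynomial space, and Savitch's theorem applies.

**Hardness.** It is PSPACE-complete to decide whether deterministic finite automata $M_0,\dots,M_{m-1}$ over $\{0,1\}$, with $m\ge2$, accept a common word [10]. Encode the symbols $0,1,\#$ by the result words $0101$, $0110$, $1001$. Each code consists of two *pairs*.

Our automaton keeps a counter $i$ modulo $m$, initially $0$, and works in rounds. A round reads one result $c$, adds it to $i$, and then reads the code of a word $w\#$. The automaton halts at once on a pair $00$ or $11$, or on the unused code. It halts at the end of the round unless $M_i$ accepts $w$. It has polynomial size.

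If all the $M_i$ accept $w$, then $(\star\,\mathrm{code}(w\#))^K$ is a cube for every $K$.

Conversely, take a cube of dimension $m+1$. A complete pair cannot contain a star, since one resolution would halt. Inductively, all resolutions are divided into rounds in the same way. Every star, except possibly one in the last position, therefore starts a round. So the round started by the $(m-1)$st star is complete. In that round, the resolutions give $i$ all $m$ values. The word of that round is accepted by every $M_i$. ∎

*Proof of Proposition 4.* Define a sparse vector automaton $\mathcal A$ with all parameters $(1,0)$ and with a flag $h$, initially $0$. It repeatedly reads a pair of results.

- On $01$ it reads one more result, called a *test*. If the test gives $1$, it halts when $h=1$ and otherwise sets $h=1$.
- On $10$ it *closes a batch*. It halts when $h=0$ and otherwise resets $h$ to $0$.
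- On $00$ or $11$ it halts.

Every successfully closed batch has exactly one positive test. Hence a cube has no star in a closed batch, and at most one among the tests of the last, open batch. Any other star must be in the last position. By Theorem 3, $\mathcal A$ is approximately private.

Obtain $\mathcal A'$ by giving scaling parameter $2$ to the state that performs a test when $h=1$. Fix $\epsilon$ and multiply all samples by $\epsilon$. Feed $\mathcal A'$ with $K$ batches of $2\lceil e^{3H/2}\rceil$ tests each, using the values $\pm H^2$ for the pairs. Give the $i$th test of each batch the value $-H+(-1)^i\epsilon/2$ under $a$, and $-H-(-1)^i\epsilon/2$ under $b$.

Fix $z_0$ and let $H\to\infty$. With probability tending to one, all pairs are read as intended. A test is positive with probability $\frac12e^{-H-z_0\pm\epsilon/2}$ when $h=0$, and $O(e^{-2H})$ when $h=1$. So, with probability tending to one, every batch has exactly one positive test.

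In the limit, the indices of these tests have independent parities. Each is even with probability $e^\epsilon/(1+e^\epsilon)$ under $a$, and $1/(1+e^\epsilon)$ under $b$. These limits do not depend on $z_0$. For large $K$ and then large $H$, a majority vote distinguishes $a$ from $b$ with arbitrarily small error. Thus $\mathcal A'$ is exposed. ∎

## Appendix C. From Coin Machines to DiP Automata

We prove Lemma 5. Encode the commands of $\mathcal B$, and one extra symbol $\mathsf{coin}$, by distinct words of $\ell$ bits. All states of $\mathcal A_{\mathcal B}$ have parameters $(1,0)$. The automaton keeps the state of $\mathcal B$ in its finite control. It reads its input in *blocks* of length $2\ell+4$, each with three parts.

1. *Code.* It reads $\ell$ pairs of samples and compares each sample with $y$. Results $01$ mean the bit $0$, and results $10$ mean the bit $1$. It halts on equal results, or if the $\ell$ bits are not a code.
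2. *Toss.* If the code is $\mathsf{coin}$, it stores one sample in $x$ and compares the next with $x$, obtaining a bit $c$. Otherwise it skips two samples using guard $\mathsf{true}$.
3. *Datum.* If the code is $\mathsf{coin}$, it skips one sample and executes $(c,v)$, where $v$ is the last sample of the block. If the code is a command $\lambda$, it compares both samples with the variable that $\mathcal B$ would use. It halts if the results differ, and otherwise executes $(\lambda,v)$.

It also halts whenever $\mathcal B$ rejects. At every block boundary that it reaches, it holds the configuration of $\mathcal B$ after the instructions executed so far, with start value $z_0$.

### Safe scripts imply no privacy

Take a safe script of dimension $K$, and translate it so that its start value is $0$. Let $V$ exceed the absolute values of all its data. For each instruction, form a block of inputs as follows.

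- For a code bit $0$ use $(-HV,HV)$, and for a code bit $1$ use $(HV,-HV)$.
- For the toss use $(0,-H)$ for a coin $0$, $(0,H)$ for a coin $1$, and $(0,0)$ for a command. For a star, use $(0,\epsilon/2)$ in $a$ and $(0,-\epsilon/2)$ in $b$.
- For a datum $v$ use $(Hv,Hv)$.

The inputs $a$ and $b$ are adjacent. As $H\to\infty$, with probability tending to one, $z_0$ and all the noise terms are at most $\sqrt H$ in absolute value. Since the data are distinct, for large $H$ the automaton then executes a resolution of the script. As the script is safe, it outputs the results of all $K$ starred tosses.

The samples of the starred tosses define independent bits. Each is $1$ with a probability $p>\frac12$ under $a$, and $1-p$ under $b$, where $p$ depends only on $\epsilon$. By Hoeffding's inequality, a majority vote errs with probability at most $e^{-2(p-1/2)^2K}+o(1)$ on either input. This proves part 1 with $c_\epsilon=2(p-\frac12)^2$.

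### Bounded dimension implies privacy

Suppose no safe script has dimension $K$. We show that the uncertainty is bounded. We may pad the input to a whole number of blocks, since this only increases $\sum u_s$. The rest of the current block contributes at most $\ell+2$. It thus suffices to condition on all samples up to a block boundary and to bound the contribution of the later blocks.

**Pairs.** Consider two steps $t,t+1$ that form a code pair or the datum pair of a command. Both compare with the same stored value, so their results are independent given the earlier samples. Whatever one result is, some value of the other makes the automaton halt. It therefore halts at this pair with probability at least $\max(u_t,u_{t+1})$. It halts at most once, so all pairs together contribute at most $2$ in expectation.

**Tosses.** For each later block $j$, let $c_j$ be $1$ if its second toss sample is at least its first, and $0$ otherwise. Let $p_j$ be the probability of the less likely value of $c_j$. Whether the toss is executed is determined before these two samples are drawn. By concavity of $p\mapsto\min(p,1-p)$, an executed toss has expected uncertainty at most $p_j$. It remains to bound
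$$\sum_jp_j\Pr[\text{the toss of block }j\text{ is executed}].\tag{4}$$

Condition further on all samples outside the toss parts of the later blocks. The bits $c_j$ remain independent, with the same distributions. An execution that passes a code pair reads $0$ if the first sample is smaller than the second, and $1$ otherwise. This holds whatever the value of $y$. Hence each block now has a fixed code, which is read by every execution that passes its first part.

Let $j_1<\dots<j_m$ be the later blocks with code $\mathsf{coin}$. After each toss $x$ is overwritten, so the path depends on the remaining samples only through $c_{j_1},\dots,c_{j_m}$. Let $W$ contain each word $w$ of length less than $m$ such that, if the first of these bits spell $w$, the toss of block $j_{|w|+1}$ is executed. The set $W$ is prefix-closed.

A cube of $W$ of length $i$ yields a script with one instruction for each block before $j_{i+1}$. Its start value is $z_0$, and its codes and data are the fixed ones. Coins before the conditioning time have their actual values, and later coins are taken from the cube. The data are almost surely distinct. This script is safe and has the same dimension as the cube.

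So $W$ has no cube of dimension $K$, and Lemma 2 bounds (4) by $K8^K$. The uncertainty is bounded by $U=\ell+4+K8^K$, and Lemma 1 proves part 2. ∎

## Appendix D. From Tile Sets to Coin Machines

We prove Lemma 6. A *thread* is the execution of the machine on one resolution of the script read so far. All threads see the same commands and data. Each has a *color* $\chi\in\{0,1\}$, initially $0$. A thread rejects as soon as one of the requirements below fails.

### The machine

The finite control requires the script to be a prefix of a sequence of *rounds*. A round consists of a coin, a *move phase* and a *count phase*. The parts of a round are delimited by commands whose data are ignored.

Both phases use *sweeps*. A sweep is a sequence of instructions called *cells*. Each cell has a color, and its datum is called its *cut*. A thread taking part in the sweep belongs to the first cell whose cut exceeds its value of $y$. It requires that this cell exist and have the thread's color. This gives the following property.

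**(S)** *If two threads pass a sweep with different colors and with values $y<y'$, then the first belongs to a strictly earlier cell.*

**Move phase.** Let $c$ be the value the thread has just read from the coin. All threads take part in one sweep. Each cell is followed by two instructions, its *slots* $0$ and $1$. A thread stores in $y$ the datum of slot $\chi\oplus c$ of its cell. It then requires the datum of every later slot of the phase to exceed $y$. At the end of the phase its color becomes $\chi\oplus c$.

**Count phase.** The value of $y$ and the color do not change in this phase. A thread is *inactive* or *active*, and an active thread is *linked* or *unlinked*. All threads start inactive and must be active when the phase ends. The phase is a sequence of *increments*, each followed by a *check*.

An increment has a color $\beta$ and consists of three instructions, with data $w,v,v'$ in this order.

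- **(I1)** On reading $w$, an inactive thread requires $y<w$. An unlinked thread sets $x:=w$ and becomes linked. An already linked thread sets $x:=\min(x,w)$.
- **(I2)** A thread with $v<y<v'$ must be inactive and have color $\beta$. It becomes active and unlinked.
- **(I3)** A thread with $y>\max(v,v')$ must be active. It becomes inactive.

A check is a sequence of sweeps, called *rows*, in which only active threads take part. Each cell also carries a tile of $T$ and may be *marked*. The finite control requires that consecutive tiles in a row match horizontally and that each row have at most one marked cell. Each active thread requires the following.

- **(C1)** The tiles of its cells in consecutive rows match vertically.
- **(C2)** Its cell is marked in some row.
- **(C3)** If it is linked, then in every row the cell immediately after its own exists and has a cut exceeding $x$.

A thread needs finite memory and at most one comparison per instruction. So this describes a coin machine $\mathcal B_T$, computable from $T$.

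### Safe scripts yield tilings

Fix a safe script. Call threads $r_1,\dots,r_n$ *alternating* if their values satisfy $y_1<\dots<y_n$ and consecutive threads have different colors.

**Claim 1.** *Suppose there are $n$ alternating threads before a coin. After the following move phase there are $n$ alternating threads, and there are $2n$ if the coin is a star.*

*Proof.* By (S), the $n$ threads belong to strictly increasing cells. A thread that uses a later slot receives a larger value of $y$, because the earlier threads require this.

If the coin is fixed, the colors are all kept or all flipped, so the threads remain alternating. If it is a star, each thread has two continuations. They use slots $0$ and $1$ of its cell and receive colors $0$ and $1$. Together these are $2n$ alternating threads. ∎

**Claim 2.** *If $n$ alternating threads complete a count phase, then $T$ tiles the square of side $n$.*

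*Proof.* Let $\tau_1$ be the first increment that activates $r_1$. Suppose $\tau_i$ activates $r_i$, where $i<n$. At this increment $y_{i+1}>v$, and $r_{i+1}$ has the wrong color for (I2). So (I3) applies to it, and it is inactive afterwards. It must be active at the end of the phase. Let $\tau_{i+1}$ be the next increment that activates it.

The thread $r_{i+1}$ is inactive at the start of every increment in $(\tau_i,\tau_{i+1}]$. By (I1) and (I3), each of these increments satisfies
$$w>y_{i+1}\qquad\text{and}\qquad\max(v,v')>y_{i+1}.$$
By the second inequality, none of them deactivates any of $r_1,\dots,r_i$. So all $n$ threads are active after $\tau_n$. For $i<n$, the thread $r_i$ is then linked, and its value $x_i$ is the least $w$ read in $(\tau_i,\tau_n]$. By the first inequality,
$$x_i>y_{i+1}.$$

Consider any row of the check following $\tau_n$. By (S), the cell of $r_{i+1}$ comes after that of $r_i$. By (C3), the cell immediately after that of $r_i$ has a cut exceeding $x_i$, and hence exceeding $y_{i+1}$. It is therefore the cell of $r_{i+1}$.

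Thus the threads occupy $n$ consecutive cells in every row. By (C2) there are at least $n$ rows. In the first $n$ rows, the tiles of these cells match horizontally, and by (C1) they match vertically. ∎

In a safe script of dimension $K+1$, the round of the $K$th star is complete. By Claim 1, its count phase has $2^K$ alternating threads. Claim 2 now proves part 1 of Lemma 6.

### Tilings yield safe scripts

Suppose $T$ tiles the square of side $2^K$. We construct $K$ rounds, each starting with a star, so that all threads have distinct values of $y$ between rounds. Every datum is chosen from a nonempty open interval, so the data can be kept pairwise distinct.

For the move phase, use one cell for each thread that existed before the coin, in increasing order of $y$. Give the cell that thread's color and a cut just above its value of $y$. Choose increasing data for the slots. Each slot then receives exactly one thread, and no thread rejects.

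For the count phase, number the $n\le2^K$ threads so that $y_1<\dots<y_n$. Put $y_0=-\infty$ and $y_{n+1}=\infty$. Read the activity bits as a binary numeral in which thread $n$ is the least significant digit, and count from $0$ to $2^n-1$. For each increment, let $j$ be the last inactive thread. Take $\beta$ to be its color, and choose
$$v\in(y_{j-1},y_j),\qquad w,v'\in(y_j,y_{j+1}).$$
Requirements (I1)–(I3) hold, and the numeral increases by one.

After each increment the following invariant holds. *The last active thread is unlinked. Every other active thread $i$ has $x_i\in(y_k,y_{k+1})$, where $k$ is the next active thread.*

Indeed, $j$ becomes the last active thread and is unlinked. Let $i$ be the last active thread before $j$, if there is one. Before the increment, it was either unlinked or had $x_i>y_{j+1}>w$. In both cases it now has $x_i=w$. Every earlier active thread had $x<y_j<w$, so it keeps its value of $x$, and its next active thread is unchanged.

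For the check, let $i_1<\dots<i_m$ be the active threads. Announce the rows of a tiling of the square of side $m$, and mark its diagonal. Give the $h$th cell of each row the color of thread $i_h$ and a cut in $(y_{i_h},y_{i_h+1})$. For $h>1$, choose this cut above $x_{i_{h-1}}$, which the invariant allows. Thread $i_h$ then belongs to the $h$th cell of every row, and (C1)–(C3) hold.

After the last increment all threads are active, so the round ends without a rejection. The resulting script is safe and has dimension $K$. This proves part 2 of Lemma 6. ∎
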